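# A Short Consistency Proof for Tensor Spectral Partitioning of Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral partitioning is usually analyzed by aligning the computed eigenvectors with their population counterparts, and then locating the $k$-means centers. Ghoshdastidar & Dukkipati (2015) used this approach to prove consistency of a tensor spectral method under a planted hypergraph model. In this paper, we prove their theorem without eigenvector alignment or any study of the centers. Both stages of the algorithm optimize over projection matrices, and the planted partition is feasible for both. The error is then read off from an exact formula for the row norms of a difference of two such matrices. Apart from basic linear algebra, the proof uses only Hoeffding's inequality and the Borel–Cantelli lemma. It gives the original bound without its logarithmic factor, for arbitrary class sizes, and with no growth condition on the eigen-gap.

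## 1. Introduction

A common way to cluster data with $m$-way affinities is to contract the affinity tensor to a matrix, compute $k$ leading eigenvectors, and run $k$-means on the resulting embedding. Ghoshdastidar & Dukkipati (2015), henceforth GD, derived this method from a tensor trace maximization problem. Their main result (GD, Theorem 5) concerns a planted model with $n$ vertices, $k$ classes of size at most $n_{\max}$, and an explicit gap parameter $\delta_n$. It states that if $\delta_n>\sqrt{n\log n}$ for all large $n$, then almost surely $O(kn_{\max}n\log n/\delta_n^2)$ vertices are misclustered.

The original proof describes the population eigenvectors, bounds their perturbation up to a rotation, controls a tensor norm by a net, and compares the $k$-means centers with the rotated population rows. Other analyses simplify or sharpen individual steps (Lei & Rinaldo, 2015; Ghoshdastidar & Dukkipati, 2017; Ahn et al., 2018), but keep this plan. The plan has an awkward last step, because two centers may lie near the same class. A one-to-one matching of clusters to classes then needs a further assumption or argument.

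This paper works instead with three projection matrices: $P$ for the planted partition, $Q$ for the computed eigenspace, and $R$ for the output partition. With $E$ denoting the noise matrix, and with exact $k$-means, the proof is the chain

$$\mathrm{Err}\;\le\;2n_{\max}\|P-R\|_F^2\;\le\;8n_{\max}\|P-Q\|_F^2\;\le\;\frac{64\,k\,n_{\max}\|E\|^2}{\delta_n^2},$$

followed by $\|E\|=O(\sqrt n)$. The main simplification is the first inequality, which holds for any two partitions and supplies the matching directly. The other steps adapt known ideas, credited in Section 3, and each is proved here in a few lines.

## 2. Partitions as Projections

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm, whose inner product is $\langle X,Y\rangle=\mathrm{Trace}(X^TY)$. The notation $X\succeq Y$ means that $X-Y$ is positive semidefinite. Recall that $\langle X,Y\rangle\ge0$ whenever $X,Y\succeq0$.

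### 2.1. Counting Misclustered Vertices

Let $V_1,\dots,V_k$ (the *classes*) and $U_1,\dots,U_k$ (the *clusters*) be partitions of $\{1,\dots,n\}$. The classes have sizes $n_j\ge1$, the largest being $n_{\max}$, while clusters may be empty. The number of misclustered vertices is

$$\mathrm{Err}=\min_\sigma\sum_{j=1}^k|V_j\setminus U_{\sigma(j)}|,$$

where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$.

**Definition 1** (Partition projection). *The projection of a partition is the $n\times n$ matrix whose $i^{th}$ row is $1_S^T/|S|$, where $S$ is the block containing $i$, and $1_S$ is its indicator vector.*

This is the orthogonal projection onto the vectors that are constant on every block. Throughout, $P$ and $R$ denote the projections of the classes and of the clusters, respectively.

**Theorem 2.** *For any two partitions as above,* $\ \mathrm{Err}\le2n_{\max}\|P-R\|_F^2$.

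*Proof.* Call a class $V$ and a cluster $U$ *linked* if $|U\cap V|>|U\triangle V|$. In that case, $U\cap V$ contains more than half of $U$ and more than half of $V$. So the linked pairs form a partial matching, which we extend to a permutation.

Suppose vertex $i$ is misclustered under this permutation. Then its class $V$ and its cluster $U$ are not linked, and hence $|U|\le|U\cap V|+|U\triangle V|\le2|U\triangle V|$. The $i^{th}$ row of $P-R$ therefore has squared norm

$$\left\|\frac{1_V}{|V|}-\frac{1_U}{|U|}\right\|^2=\frac{|U|+|V|-2|U\cap V|}{|U|\,|V|}=\frac{|U\triangle V|}{|U|\,|V|}\ge\frac1{2n_{\max}}.\tag{1}$$

Summing over the misclustered vertices proves the claim. ∎

### 2.2. Two Optimization Problems

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $z_1,\dots,z_n$. Put $Z=[z_1\ \dots\ z_k]$ and $Q=ZZ^T$. We have $\langle A,P\rangle=\sum_i\lambda_i\|Pz_i\|^2$, where the weights $\|Pz_i\|^2$ lie in $[0,1]$ and add up to $k$. Hence

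$$\langle A,P\rangle\le\lambda_1+\dots+\lambda_k=\langle A,Q\rangle.\tag{2}$$

Next, consider $k$-means on the rows of $Z$. Multiplying $Z$ by $R$ replaces each row by the mean of its cluster, so the $k$-means objective is $\mathrm{cost}(R)=\|Z-RZ\|_F^2=k-\langle Q,R\rangle$. Thus

$$\|Q-R\|_F^2=k+\mathrm{rank}(R)-2\langle Q,R\rangle\le2\,\mathrm{cost}(R),$$

and in the same way $\|Q-P\|_F^2=2\,\mathrm{cost}(P)$. If the clusters attain the optimal cost within a factor $\rho\ge1$, it follows that $\|Q-R\|_F^2\le\rho\|Q-P\|_F^2$. By the triangle inequality,

$$\|P-R\|_F^2\le4\rho\,\|P-Q\|_F^2.\tag{3}$$

## 3. Relation with Existing Analyses

We now compare the argument with the closest earlier proofs, and identify what it borrows.

**Analyses through cluster centers.** Following Rohe et al. (2011), GD count the vertices whose center is far from the corresponding rotated population row. The most economical version of this route known to us is that of Lei & Rinaldo (2015), which Ahn et al. (2018) apply to hypergraphs. It produces a permutation of the labels when, in our notation, $k\|E\|^2/\delta_n^2$ is small. The hypothesis of GD does not ensure this if $k$ grows faster than $\log n$. For nearly balanced clusters in graphs, Macgregor & Sun (2022) avoid such a condition by repairing the assignment iteratively, with a four-case analysis. Here, the separation of population rows, the rotation, the location of the centers and the repair are all replaced by (1) and (3).

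**Distances between partitions.** The projection form of $k$-means goes back to Zha et al. (2001) and Bach & Jordan (2003), and the reasoning behind (3) is due to the latter. Inequality (2) is Ky Fan's maximum principle. The closest predecessor of Theorem 2 is the work of Meilă (2006; 2012), who compares the same two distances for partitions that are already close. Even et al. (2024) use a majority matching to bound the error through the entrywise $\ell_1$-norm of $P-PR$. We have not seen the unconditional Frobenius bound, with its proof by the row identity (1), in the literature.

**Eigenspace perturbation.** Lemma 6 below is a bound of Davis–Kahan type. Its proof is the curvature argument of Vu & Lei (2013), which is particularly short for a positive semidefinite matrix of rank $k$. The parameter $\delta_n$ has the form of the rank-one update bound of Ipsen & Nadler (2009). We need only a weaker estimate, which Lemma 5 proves directly.

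**Concentration.** For the contracted matrix, bounds of order $\sqrt n$ on the noise are known (Ahn et al., 2018; Cole & Zhu, 2020). Our estimate for a fixed vector is the same computation as that of Cole & Zhu. In place of their net, we test one random vector. This is the classical device of Salem & Zygmund (1954): a polynomial stays comparable to its maximum on a set whose measure is not too small. The removal of the factor $\log n$ is not a new phenomenon, and it also follows from a different choice of threshold in Lemma 10 of GD.

## 4. Analysis of the Tensor Spectral Algorithm

### 4.1. The Method

Fix $m\ge2$, and write $\nu=n^{1-m/2}$.

> **Algorithm 1** (Ghoshdastidar & Dukkipati, 2015)
>
> **input** A symmetric tensor $\mathbf W$ of order $m$ and dimension $n$, and an integer $k$.
> 1. Form the matrix $A$ with entries $A_{il}=\nu\sum_{i_3,\dots,i_m}\mathbf W_{i\,l\,i_3\dots i_m}$.
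> 2. Let the columns of $Z$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $A$.
> 3. Apply $k$-means to the rows of $Z$.
>
> **output** The resulting clusters $U_1,\dots,U_k$.

As in GD, Step 3 is assumed to attain the optimal cost, either exactly or within a constant factor $\rho$. Ties may be broken arbitrarily in both Steps 2 and 3.

### 4.2. Consistency of Algorithm 1

The planted model has $k\ge2$ classes with indicator vectors $c_j=1_{V_j}$, and parameters $q\in[0,1)$ and $p_j\in[0,1-q]$. All of these may depend on $n$. The tensor $\mathbf W$ is symmetric, its entries are Bernoulli variables that are independent up to symmetry, and

$$\mathsf E\,\mathbf W=\sum_{j=1}^kp_j\,c_j^{\otimes m}+q\,1_n^{\otimes m},\tag{4}$$

where $1_n$ is the all-ones vector. This is equation (14) of GD. It allows an edge to repeat a vertex, and Section 4.4 covers the convention that forbids this.

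Put $a_j=\nu p_jn_j^{m-1}$, and number the classes so that $a_1\le\dots\le a_k$. Define

$$g=a_2-a_1,\qquad b=qn^{m/2},\qquad\tau=\frac{gb}{g+b},\qquad\delta_n=\frac{a_1}2+\frac{\tau n_1}{2n},\tag{5}$$

with $\tau=0$ if $g=b=0$. This $\delta_n$ is exactly the quantity in equation (15) of GD.

**Theorem 3.** *If $\delta_n>0$, then with probability at least $1-2\exp(-n/2)$, the output of Algorithm 1 satisfies*

$$\mathrm{Err}\le2^{12}\rho\,m!\;\frac{k\,n_{\max}\,n}{\delta_n^2}.\tag{6}$$

*Consequently, if $\delta_n>0$ for all large $n$, then $\mathrm{Err}=O(kn_{\max}n/\delta_n^2)$ almost surely. If $\delta_n=\omega(\sqrt{kn_{\max}n})$, then almost surely $\mathrm{Err}=0$ for all large $n$.*

This contains both the error bound and the consistency claim in Theorem 5 of GD. Their subspace clustering example has $g=0$ and $\delta_n=pn^{m/2}/(2k^{m-1})$, which gives the following.

**Corollary 4.** *If $n_j=n/k$ and $p_j=p>0$ for all $j$, then almost surely*

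$$\mathrm{Err}=O\!\left(\frac{k^{2m-2}}{p^2n^{m-2}}\right).$$

*For $k=O(n^{1/(2m)})$, this is $O\big(p^{-2}n^{-(m-3+1/m)}\big)$.*

### 4.3. Proof of Theorem 3

Write $M=\mathsf EA$, $E=A-M$ and $Q=ZZ^T$. Let $H\in\mathbb R^{n\times k}$ have columns $c_j/\sqrt{n_j}$, so that $H^TH=I$ and $HH^T=P$. Let $u\in\mathbb R^k$ be the unit vector with entries $u_j=\sqrt{n_j/n}$, so that $Hu=1_n/\sqrt n$. Summing (4) over its last $m-2$ indices gives

$$M=HBH^T,\qquad B=\mathrm{diag}(a_1,\dots,a_k)+b\,uu^T.$$

We begin with this expected matrix.

**Lemma 5.** $B\succeq\delta_nI$.

*Proof.* Let $e_1$ be the first coordinate vector, and put $N=uu^T-e_1e_1^T$. Since $\tau\le\min(g,b)$,

$$B\succeq a_1I+g(I-e_1e_1^T)+b\,uu^T\succeq a_1I+\tau(I+N).$$

The matrix $N$ has rank at most two, trace zero, and $\|N\|_F^2=2(1-n_1/n)$. So its least eigenvalue is $-\sqrt{1-n_1/n}\ge-1+n_1/(2n)$. Hence $B\succeq\big(a_1+\tau n_1/(2n)\big)I\succeq\delta_nI$. ∎

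The optimality of $Q$ now forces it to be close to $P$.

**Lemma 6.** $\|P-Q\|_F^2\le8k\|E\|^2/\delta_n^2$.

*Proof.* We have $M\succeq\delta_nP$ by Lemma 5, and also $I-Q\succeq0$ and $MP=M$. Using these facts and then (2),

$$\frac{\delta_n}2\|P-Q\|_F^2=\delta_n\langle P,I-Q\rangle\le\langle M,I-Q\rangle=\langle M,P-Q\rangle\le\langle E,Q-P\rangle.\tag{7}$$

The last term is at most $\|E\|$ times the sum of the absolute eigenvalues of $Q-P$. At most $2k$ of these are nonzero, so their sum is at most $\sqrt{2k}\,\|P-Q\|_F$. Rearranging gives the claim. ∎

It remains to bound the noise. We use the inequality of Hoeffding (1963): for independent $\xi_f\in[0,1]$, real numbers $w_f$ with $\sum_fw_f^2\le s$, and $t>0$,

$$\mathsf P\Big(\Big|\sum_fw_f(\xi_f-\mathsf E\xi_f)\Big|\ge t\Big)\le2\exp(-2t^2/s).$$

**Lemma 7.** $\mathsf P\big(\|E\|\ge8\sqrt{m!\,n}\big)\le2\exp(-n/2)$.

*Proof.* Fix $x$ with $\|x\|\le1$. Index the independent entries $\xi_f$ of $\mathbf W$ by multisets $f$ of $m$ vertices. Then $x^TEx=\sum_fw_f(\xi_f-\mathsf E\xi_f)$, where $w_f$ is the sum of $\nu x_{i_1}x_{i_2}$ over the at most $m!$ distinct orderings $(i_1,\dots,i_m)$ of $f$. By Cauchy–Schwarz,

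$$\sum_fw_f^2\le m!\,\nu^2\sum_{i_1,\dots,i_m}x_{i_1}^2x_{i_2}^2=m!\,\|x\|^4\le m!.$$

With $t=\sqrt{m!\,n}$, we get $\mathsf P(|x^TEx|\ge t)\le2\exp(-2n)$. By averaging, the same bound holds for a vector $X$ drawn uniformly from the unit ball, independently of $\mathbf W$.

Given $\mathbf W$, take a unit vector $v$ with $|v^TEv|=\|E\|$. The points $x=(3v+y)/4$ with $\|y\|\le1$ fill a fraction $4^{-n}$ of the unit ball, and each satisfies

$$|x^TEx|\ge\frac{9-6-1}{16}\,\|E\|=\frac{\|E\|}8.$$

Therefore

$$4^{-n}\,\mathsf P(\|E\|\ge8t)\le\mathsf P(|X^TEX|\ge t)\le2\exp(-2n),$$

and the claim follows from $\log4<3/2$. ∎

Apply Theorem 2, inequality (3) and Lemma 6 in turn, to obtain

$$\mathrm{Err}\le2n_{\max}\|P-R\|_F^2\le8\rho\,n_{\max}\|P-Q\|_F^2\le\frac{64\rho\,k\,n_{\max}\|E\|^2}{\delta_n^2}.\tag{8}$$

Lemma 7 now gives (6). The failure probabilities are summable, so by the Borel–Cantelli lemma, (6) almost surely holds for all large $n$. When its right side tends to zero, the integer $\mathrm{Err}$ is eventually zero. This completes the proof of Theorem 3. ∎

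### 4.4. Other Conventions

The two observations below are not needed for Theorem 3. They show that the result also holds under the other natural readings of the model and of the error.

**Edges with distinct vertices.** Suppose $n\ge m$, and the entries of $\mathbf W$ with a repeated index are set to zero. We claim that (6) holds with $\delta_n$ replaced by $\kappa\delta_n/2$, where $\kappa=m^{1-m}$, so that only the constant changes. We may assume $\kappa\delta_n\ge2$, as otherwise the claimed bound exceeds $n$. The proof of Lemma 7 is unaffected, and only (7) needs to be checked.

Let $\phi(s)=\prod_{r=2}^{m-1}(s-r)$ for $s\ge m$, and $\phi(s)=0$ for $s<m$. Put $\alpha_j=\nu p_j\phi(n_j)$ and $\beta=\nu q\phi(n)$. Counting the tuples that extend a pair of distinct vertices gives

$$\mathsf EA=\sum_j\alpha_j\big(c_jc_j^T-\mathrm{diag}(c_j)\big)+\beta(1_n1_n^T-I)=HB'H^T-D-\beta I,$$

where

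$$B'=\mathrm{diag}\big((n_j-1)\alpha_j\big)+n\beta\,uu^T,\qquad D=\sum_j\alpha_j\Big(\mathrm{diag}(c_j)-\frac{c_jc_j^T}{n_j}\Big).$$

Since $s-r\ge s/m$ for integers $r<m\le s$, we have $n\beta\ge\kappa b$, and $(n_j-1)\alpha_j\ge\kappa a_j$ whenever $n_j\ge m$. If $n_j<m$, then $\kappa a_j\le1$. Hence $B'\succeq\kappa B-I\succeq(\kappa\delta_n/2)I$ by Lemma 5. Finally, $D\succeq0$, $DP=0$ and $\mathrm{Trace}(P-Q)=0$, so that

$$\langle\mathsf EA,P-Q\rangle=\langle HB'H^T,I-Q\rangle+\langle D,Q\rangle\ge\frac{\kappa\delta_n}4\|P-Q\|_F^2.$$

Together with (2), this is the required form of (7).

**Counting errors through centers.** GD measure the error by the set $M_n$ of vertices whose $k$-means center is at distance at least $(2n_{\max})^{-1/2}$ from the corresponding row of the aligned population eigenvector matrix. Under (4), that matrix is $HO$ for an orthogonal $O$. Take the best alignment, given by the polar decomposition $H^TZ=OS$. The eigenvalues $s_j$ of $S$ lie in $[0,1]$, so

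$$\|Z-HO\|_F^2=2\sum_j(1-s_j)\le2\sum_j(1-s_j^2)=\|P-Q\|_F^2.$$

The centers are the rows of $RZ$, and $\|RZ-Z\|_F^2\le\rho\|P-Q\|_F^2$ by Section 2.2. Thus

$$|M_n|\le2n_{\max}\|RZ-HO\|_F^2\le8\rho\,n_{\max}\|P-Q\|_F^2.$$

This is the third term of (8), so Theorem 3 also holds with $|M_n|$ in place of $\mathrm{Err}$.

## 5. Concluding Remarks

The consistency of tensor spectral partitioning follows from comparing each stage of the algorithm with the planted projection. The row identity (1) turns these comparisons into a count of misclustered vertices, with no condition on the class sizes or on the size of the error.

Theorem 2 and inequality (3) make no reference to hypergraphs or to randomness. For any matrix $Z$ with $k$ orthonormal columns, they show that $\rho$-approximate $k$-means on its rows misclusters at most $8\rho\,n_{\max}\|P-ZZ^T\|_F^2$ points. They can therefore serve as the final step in the analysis of other spectral methods that cluster unnormalized eigenvector rows.

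## References

Ahn, K., Lee, K., and Suh, C. Hypergraph spectral clustering in the weighted stochastic block model. *IEEE Journal of Selected Topics in Signal Processing*, 12(5), 2018. arXiv:1805.08956.

Bach, F. R. and Jordan, M. I. Learning spectral clustering. In *Advances in Neural Information Processing Systems*, 2003.

Cole, S. and Zhu, Y. Exact recovery in the hypergraph stochastic block model: A spectral algorithm. *Linear Algebra and its Applications*, 593, 2020. arXiv:1811.06931.

Even, B., Giraud, C., and Verzelen, N. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

Ghoshdastidar, D. and Dukkipati, A. A provable generalized tensor spectral method for uniform hypergraph partitioning. In *International Conference on Machine Learning*, 2015.

Ghoshdastidar, D. and Dukkipati, A. Uniform hypergraph partitioning: Provable tensor methods and sampling techniques. *Journal of Machine Learning Research*, 18:1–41, 2017.

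Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Ipsen, I. C. F. and Nadler, B. Refined perturbation bounds for eigenvalues of Hermitian and non-Hermitian matrices. *SIAM Journal on Matrix Analysis and Applications*, 31(1):40–53, 2009.

Lei, J. and Rinaldo, A. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

Macgregor, P. and Sun, H. A tighter analysis of spectral clustering, and beyond. In *International Conference on Machine Learning*, 2022. arXiv:2208.01724.

Meilă, M. The uniqueness of a good optimum for K-means. In *International Conference on Machine Learning*, pp. 625–632, 2006.

Meilă, M. Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning*, 86, 2012.

Rohe, K., Chatterjee, S., and Yu, B. Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics*, 39(4):1878–1915, 2011.

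Salem, R. and Zygmund, A. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91:245–301, 1954.

Vu, V. Q. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6):2905–2947, 2013.

Zha, H., He, X., Ding, C., Simon, H., and Gu, M. Spectral relaxation for k-means clustering. In *Advances in Neural Information Processing Systems*, 2001.
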